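# Semi-online coverage of long-tail labels: optimal guarantees for large prediction budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverage at $k$ is the fraction of labels that receive at least one correct prediction when every instance is given $k$ labels. We study how to maximize its expectation when the test set arrives in parts, predictions are final, and true labels are never observed. Labels are assumed conditionally independent across instances, with arbitrary probabilities that are fixed in advance and revealed on arrival. Greedy prediction secures half of the offline optimum, and no deterministic rule does better. We give a randomized algorithm that secures the fraction $(1-\varepsilon_k)(1-1/e)$ in a single pass, and $(1-\varepsilon_k)(1-(1-1/B)^B)$ with a known number $B$ of batches, where $\varepsilon_k\le 1/\sqrt{2\pi k}$. Both guarantees are optimal as $k\to\infty$. If the budget has to hold only in expectation, the factor $1-\varepsilon_k$ disappears and they are optimal for every $k$. The result extends to all utilities in which a prediction raises the current utility of a label through a monotone, non-expansive, convex map. For families of monotone, non-expansive updates that contain those of edge-weighted matching, convexity is also necessary for approaching $1-1/e$. The exact ratio for a fixed hard budget remains open.

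## 1 Introduction

In extreme multi-label classification (XMLC), each instance receives $k$ labels from a very large set, most of whose members are rarely relevant. Precision at $k$ says little about these tail labels, which has led to the use of measures such as *coverage* [2]. Schultheis et al. [1] proposed to optimize such measures in the *expected test utility* (ETU) framework, where predictions for a whole test set are chosen jointly from label probabilities.

In many applications the test set is not available all at once, because users have to be served as they come. For this reason, [1] also introduces a *semi-online* setting, with final decisions and no immediate feedback, and proposes a greedy rule for it without a guarantee. We ask how much expected coverage must be lost by not seeing the test set in advance. Later work on budgeted metrics assumes i.i.d. instances and gives its algorithmic guarantees for smooth concave utilities of the confusion matrix [3, 4], so it does not address this question.

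Expected coverage is the objective of weapon-target assignment [5]. It is submodular, so greedy prediction obtains half of the optimum [6]. For general submodular utilities, no polynomial-time online algorithm improves on this unless NP = RP [7]. The better ratio $1-1/e$ is known when all probabilities are 0 or 1, which is online bipartite matching [8]. It is also known when instances are divisible, which corresponds to vanishing probabilities [9, 10]. For fractional matching in $B$ batches, the optimal ratio is $1-(1-1/B)^B$ [11]. A tail label fits neither extreme, as it typically has a few candidate instances, each relevant with moderate probability. Online matching with stochastic rewards [12, 13] allows such probabilities, but shows the algorithm the outcome of each decision.

Results for the two extremes do not determine what happens between them. The ratio $1-1/e$ is attainable at both extremes of the AdWords problem, yet Panigrahi and Zhang [16] recently proved that it is unattainable for general bids. For edge-weighted matching with free disposal [14], the best ratio we know of is $0.6$ [15].

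**Table 1:** Guaranteed fraction of the optimal expected coverage with exactly $k$ predictions per instance, rounded down. Greedy prediction guarantees $0.5$.

| Arrival | $k=3$ | $k=5$ | $k=10$ | $k=100$ | Limit, and upper bound for all $k$ |
|---|---|---|---|---|---|
| 2 batches | 0.581 | 0.618 | 0.656 | 0.720 | $3/4$ |
| 4 batches | 0.530 | 0.563 | 0.598 | 0.656 | $175/256$ |
| One by one | 0.490 | 0.521 | 0.553 | 0.606 | $1-1/e$ |

In this paper, we show that for large budgets, arbitrary probabilities are no harder than probabilities in $\{0,1\}$, for any number of batches (Table 1). Our single-pass guarantee exceeds that of greedy prediction for every $k\ge4$. We also identify the responsible property: a prediction changes the expected coverage of a label through a *convex* map. The guarantee holds for all convex updates, and adding any single non-convex update to them keeps the ratio bounded away from $1-1/e$ for all budgets.

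The algorithm combines known components. These are the accounting by utility levels developed for free disposal [14, 17], the polynomial regularizers of Feng and Niazadeh [11], and the rounding of independent single-agent plans [18, 19]. For edge-weighted matching, these components already suffice at large budgets, because the offline solution needs only one instance per label. The main new step is an inequality that handles offline solutions which build up the utility of a label from many instances (Lemmas A.1 and A.2).

## 2 Setup and notation

There are $n$ test instances, $m$ labels, and an integer budget $1\le k<m$. Label $j$ is relevant to instance $i$ with probability $\eta_{ij}$. As in [1], the label vectors of different instances are independent given the instances, while the labels of one instance may be dependent. The expected coverage of a prediction matrix $\hat Y\in\{0,1\}^{n\times m}$ is then

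$$
\operatorname{Cov}(\hat Y)=\frac1m\sum_{j=1}^m\Big(1-\prod_{i=1}^n(1-\eta_{ij}\hat y_{ij})\Big).\tag{1}
$$

The instances arrive in at most $B$ consecutive batches, and $B$ is known. The value $B=\infty$ means that no bound is given, which includes arrival one by one. The algorithm sees the probabilities of the current batch and commits to its predictions before the next batch arrives. It never observes true labels. The input is arbitrary, but does not depend on the random choices of the algorithm.

A **hard budget** requires exactly $k$ predictions for every instance. A **soft budget** requires that, on every input, each instance receives at most $k$ predictions in expectation. In both cases we compare against matrices $Y^\star$ with exactly $k$ ones per row, chosen with knowledge of the whole input. An algorithm has **ratio** $r$ if its expected utility is always at least $r$ times that of the best $Y^\star$. We write

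$$
\Gamma_B=1-\Big(1-\frac1B\Big)^B,\qquad \Gamma_\infty=1-\frac1e,\qquad \varepsilon_k=\frac{k^ke^{-k}}{k!}\le\frac1{\sqrt{2\pi k}} .
$$

## 3 Recursive performance measures for tail labels

### 3.1 Utilities defined by updates

Suppose that label $j$ currently contributes $v$ to (1). After it is predicted for instance $i$, it contributes $v+\eta_{ij}(1/m-v)$. The past thus matters only through the current contribution.

**Definition 3.1.** An *update* is a non-decreasing, 1-Lipschitz map $T:[0,\infty)\to[0,\infty)$ with $T(v)\ge v$. In a *recursive utility*, instance $i$ comes with an update $T_{ij}$ for each label $j$. For a set $S$ of instances, let $T_{j,S}$ be the composition of the maps $T_{ij}$, $i\in S$, in order of arrival. The utility is

$$
\Psi(\hat Y)=\sum_{j=1}^m T_{j,\{i:\hat y_{ij}=1\}}(0).
$$

We call the current contribution of a label its *level*. The gain $T(v)-v$ of an update is non-increasing in the level. Compositions of convex updates are convex updates.

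**Table 2:** Examples of recursive utilities, with non-negative weights $w_j$ and $w_{ij}$.

| Utility of label $j$ | Update $T_{ij}(v)$ | Convex |
|---|---|---|
| Expected coverage with weight $w_j$ | $v+\eta_{ij}(w_j-v)_+$ | yes |
| Expected true positives with weight $w_j$ | $v+w_j\eta_{ij}$ | yes |
| Best prediction, $\max_i w_{ij}\hat y_{ij}$ | $\max(v,w_{ij})$ | yes |
| $\psi(\sum_i\eta_{ij}\hat y_{ij})$, with $\psi$ as below | $\psi(\psi^{-1}(v)+\eta_{ij})$ | yes |
| $\min(1,\sum_i\eta_{ij}\hat y_{ij})$ | $v+\min(\eta_{ij},(1-v)_+)$ | not if $0<\eta_{ij}<1$ |

The third row is edge-weighted matching with free disposal, and we call its updates *max updates*. The last row is AdWords.

The fourth row is a semi-empirical utility in the sense of [1]. Here $\psi$ is continuous, $\psi(0)=0$, and $\psi'$ is positive, non-increasing and log-convex on $(0,\infty)$. Examples are $\sqrt t$, $\log(1+t)$ and $t/(1+t)$. At $v=\psi(t)$ the update has slope $\psi'(t+\eta_{ij})/\psi'(t)$, which lies in $(0,1]$ and is non-decreasing in $t$. If $\psi$ is bounded, we extend the update by the identity from $\sup\psi$ onward.

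### 3.2 Mixed utilities

To balance head and tail performance, [1] mixes a macro measure with precision at $k$. We therefore allow an additional linear term

$$
C(\hat Y)=\sum_{i,j}c_{ij}\hat y_{ij},\qquad c_{ij}\ge0,
$$

whose coefficients arrive with the instances. The mixture of coverage with weight $\alpha$ and precision at $k$ with weight $1-\alpha$ has $w_j=\alpha/m$ and $c_{ij}=(1-\alpha)\eta_{ij}/(nk)$. We keep $C$ separate from $\Psi$ because it enjoys a stronger guarantee.

## 4 Semi-online predictions

Each label will *request* instances according to its own random plan. It keeps a *virtual level* $v_j$, which is the level it would have if all its requests were granted. The plans are coordinated through the distributions of the virtual levels, never through their realized values. This keeps the labels independent.

### 4.1 Plans for one batch

Following [11], define on $[0,1]$

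$$
f_0(x)=0,\qquad f_L(x)=\Big(1-\frac{1-x}{L}\Big)^L,\qquad f_\infty(x)=e^{x-1},\qquad \phi_L(x)=\int_0^x(1-f_L(y))\,dy .
$$

Consider batch number $b$, and let $L=B-b+1$. If $B=\infty$, both $L$ and $L-1$ are $\infty$.

A *plan* specifies, for each label $j$, the joint distribution of its virtual level $v_j$ and the set $A_j$ of instances it requests in this batch. The marginal distribution of $v_j$ is given and has finite support. A plan determines

$$
v_j^+=T_{j,A_j}(v_j),\qquad p_j^+(\tau)=\Pr(v_j^+>\tau),\qquad z_{ij}=\Pr(i\in A_j).
$$

Both $p_j^+$ and $z_{ij}$ are linear in the variables $\Pr(v_j=v,A_j=S)$. We choose the plan that solves the concave program

$$
\max\ \sum_j\int_0^\infty\phi_{L-1}\big(p_j^+(\tau)\big)\,d\tau+\sum_{i,j}c_{ij}z_{ij}
\qquad\text{subject to}\qquad \sum_jz_{ij}\le k\ \text{ for all } i\text{ in the batch}.\tag{2}
$$

The objective discounts progress through levels that a label has already passed with high probability. In the last batch there is no discount.

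### 4.2 Enforcing the budget

The requests satisfy the soft budget. To obtain a hard budget, we use the optimal contention resolution scheme for uniform matroids.

**Lemma 4.1** (Kashaev and Santiago [20]; see also [19]). *Let a random set $R$ contain each label $j$ independently with probability $z_j$, where $\sum_jz_j\le k$. There is an explicit randomized rule which, given $z$ and $R$, keeps at most $k$ elements of $R$ and satisfies $\Pr(j\text{ is kept}\mid j\in R)\ge1-\varepsilon_k$ whenever $z_j>0$.*

**Algorithm 1.** Start with all virtual levels equal to 0. For each batch:

1. Solve (2) for the current distributions of the virtual levels.
2. Independently for each label $j$, draw $A_j$ from the plan conditionally on the realized $v_j$, and set $v_j\leftarrow T_{j,A_j}(v_j)$.
3. For each instance, apply Lemma 4.1 to the labels that request it. Add arbitrary labels to the kept ones until there are $k$, and predict these.

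Step 3 has no effect on the virtual levels or on later plans.

## 5 Regret bounds

Our main result places no restriction on the size of the updates or on the numbers of instances and labels.

**Theorem 5.1.** *Let $\Psi$ be a recursive utility with convex updates, and let $B\in\{1,2,\dots,\infty\}$. For every $Y^\star$, the matrix $R$ of requests made by Algorithm 1 satisfies the soft budget and*

$$
\mathbb E[\Psi(R)+C(R)]\ \ge\ \Gamma_B\,\Psi(Y^\star)+C(Y^\star).\tag{3}
$$

*Its predictions $\hat Y$ satisfy the hard budget and*

$$
\mathbb E[\Psi(\hat Y)+C(\hat Y)]\ \ge\ (1-\varepsilon_k)\big(\Gamma_B\,\Psi(Y^\star)+C(Y^\star)\big).\tag{4}
$$

The proof is in Appendix A. The factor $\Gamma_B$ does not multiply $C$, so in a mixed utility only the tail term pays for sequential arrival. The constant cannot be improved, as follows by adapting the hard instances of [8, 11] to budget $k$ (Appendix B.1).

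**Proposition 5.2.** *For every $k$ and finite $B$, every algorithm with a soft or hard budget has expected coverage at most $\Gamma_B$ on some input with probabilities in $\{0,1\}$ and optimal coverage 1. For $B\ge2$, every deterministic algorithm has coverage at most $1/2$ on some such input.*

Combining the two statements, and letting $B$ grow for the case $B=\infty$, gives the following.

**Corollary 5.3.** *For expected coverage with arbitrary probabilities, the optimal ratio under a soft budget is exactly $\Gamma_B$, for all $k$ and $B$. Under a hard budget, the optimal ratio lies in $[(1-\varepsilon_k)\Gamma_B,\ \Gamma_B]$, and the minimax value of the regret $\max_{Y^\star}\operatorname{Cov}(Y^\star)-\mathbb E\operatorname{Cov}(\hat Y)$ lies in $[1-\Gamma_B,\ 1-\Gamma_B+\varepsilon_k]$.*

The next result, proved in Appendices B.2 and B.3, shows that the class of convex updates cannot be enlarged.

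**Theorem 5.4.** *Let $\mathcal T$ be a family of updates that contains all max updates. Let $r_k(\mathcal T)$ be the optimal ratio for recursive utilities with updates in $\mathcal T$, hard budget $k$, and arrival one by one.*

1. *If every member of $\mathcal T$ is convex, then $\lim_{k\to\infty}r_k(\mathcal T)=1-1/e$.*
2. *Otherwise, $\sup_k r_k(\mathcal T)<1-1/e$. This also holds under a soft budget, and with unlimited computation.*

In practice, Algorithm 1 would be run on estimates $\hat\eta$. Replacing one factor at a time in (1) shows that this changes the coverage of any $\hat Y$ by at most $m^{-1}\sum_{i,j}\hat y_{ij}|\eta_{ij}-\hat\eta_{ij}|$. We apply this bound and the Cauchy–Schwarz inequality to both sides of (4), with $C=0$. The plug-in predictions therefore satisfy

$$
\mathbb E\operatorname{Cov}(\hat Y)\ \ge\ (1-\varepsilon_k)\Gamma_B\operatorname{Cov}(Y^\star)-\frac{2\sqrt k}{m}\sum_{i=1}^n\|\eta_i-\hat\eta_i\|_2 .
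$$

## 6 Efficient inference

As written, program (2) can have exponentially many variables. For coverage, we avoid this by rounding levels to a grid and describing a plan one instance at a time.

**Proposition 6.1.** *Let $\Psi=\alpha\operatorname{Cov}$ with $\alpha\in(0,1]$, and let $\delta>0$. Guarantees (3) and (4) can be attained up to an additive loss $\delta$ by solving one concave program per batch. Each program has $\operatorname{poly}(n,m,1/\delta)$ variables and linear constraints, and is solved to additive accuracy $1/\operatorname{poly}(n,m,1/\delta)$.*

The construction is in Appendix C. We have not evaluated the algorithm empirically, and we make no claim about its speed at the scale of XMLC benchmarks.

## 7 Discussion

For large budgets, the cost of semi-online prediction for coverage is now determined. Two batches retain three quarters of the offline optimum, and a single pass retains $1-1/e$. The constants $1-\Gamma_B$ also appear in the prophet inequality of Hill and Kertz [21] for selecting one of $B$ bounded, arbitrarily dependent rewards. Lemma A.2 can be read as an extension of that inequality to repeated selections whose effects compose through convex maps.

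The last two rows of Table 2 are both concave functions of a sum, so the theory for divisible instances [9, 10] treats them alike. With indivisible instances, they fall on different sides of Theorem 5.4. Moreover, the last row is what results from writing coverage as $\min(1,\text{true positives})$ and moving the expectation inside. This is a reason to work with the exact expression (1) in sequential prediction.

Two limitations remain. First, we do not determine the optimal ratio for a fixed hard budget, and for $k\le3$ our single-pass bound is weaker than that of greedy prediction. Removing the factor $1-\varepsilon_k$ for all convex updates would, at $k=1$, give ratio $1-1/e$ for edge-weighted matching, which is open to our knowledge. Second, macro-precision and the macro F-measure can decrease when a prediction is added, so our results do not apply to them.

## References

[1] E. Schultheis, M. Wydmuch, W. Kotłowski, R. Babbar, K. Dembczyński. Generalized test utilities for long-tail performance in extreme multi-label classification. NeurIPS, 2023.

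[2] H. Jain, Y. Prabhu, M. Varma. Extreme multi-label loss functions for recommendation, tagging, ranking & other missing label applications. KDD, 2016.

[3] E. Schultheis, W. Kotłowski, M. Wydmuch, R. Babbar, S. Borman, K. Dembczyński. Consistent algorithms for multi-label classification with macro-at-$k$ metrics. ICLR, 2024.

[4] W. Kotłowski, M. Wydmuch, E. Schultheis, R. Babbar, K. Dembczyński. A general online algorithm for optimizing complex performance metrics. ICML, 2024.

[5] A. S. Manne. A target-assignment problem. Operations Research, 1958.

[6] M. L. Fisher, G. L. Nemhauser, L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. Mathematical Programming Study, 1978.

[7] M. Kapralov, I. Post, J. Vondrák. Online submodular welfare maximization: greedy is optimal. SODA, 2013.

[8] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.

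[9] N. Devanur, K. Jain. Online matching with concave returns. STOC, 2012.

[10] K. Patton. Online allocation with concave, diminishing-returns objectives. arXiv:2510.11266, 2025.

[11] Y. Feng, R. Niazadeh. Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581, 2022.

[12] A. Mehta, D. Panigrahi. Online matching with stochastic rewards. FOCS, 2012.

[13] R. Udwani. Online matching with arbitrary stochastic rewards. arXiv:2611.03598, 2026.

[14] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, M. Pál. Online ad assignment with free disposal. WINE, 2009.

[15] A. Farhadi, M. Hajiaghayi. A 0.6-competitive algorithm for edge-weighted online bipartite matching with free disposal. arXiv:2611.06896, 2026.

[16] D. Panigrahi, I. Zhang. The competitive ratio of online budgeted allocation is strictly smaller than $1-1/e$. arXiv:2610.41136, 2026.

[17] N. Devanur, Z. Huang, N. Korula, V. Mirrokni, Q. Yan. Whole-page optimization and submodular welfare maximization with online bidders. ACM Transactions on Economics and Computation, 2016.

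[18] S. Alaei. Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. SIAM Journal on Computing, 2014.

[19] C. Chekuri, J. Vondrák, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM Journal on Computing, 2014.

[20] D. Kashaev, R. Santiago. A simple optimal contention resolution scheme for uniform matroids. Theoretical Computer Science, 2023.

[21] T. P. Hill, R. P. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. Transactions of the AMS, 1983.

## A Detailed regret analysis

We first analyze one label in one batch, with the budget replaced by prices, and then sum over labels and batches. We will use the inequality

$$
(1-y+x)\,f_{L-1}(y)\le f_L(x),\qquad x,y\in[0,1],\quad 2\le L\le\infty .\tag{5}
$$

For finite $L$, this is the AM–GM inequality for the number $1-y+x$ and $L-1$ copies of $1-\frac{1-y}{L-1}$. For $L=\infty$, it follows from $1+x-y\le e^{x-y}$.

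### A.1 One label facing prices

Consider a finite set of options $S$, each with a convex update $T_S$ and a real price $\pi(S)$. Let $v\ge0$ be a random level with finite support, let $A$ be a random option, and put $v^+=T_A(v)$. Write $f=f_{L-1}$ and

$$
p(\tau)=\Pr(v>\tau),\qquad p^+(\tau)=\Pr(v^+>\tau),\qquad H(\tau)=\int_0^\tau\big(1-f(p^+(t))\big)\,dt .
$$

We have $p^+\ge p$, and $H$ is convex and non-decreasing. Define

$$
M(\tau)=\max_S\big[H(T_S(\tau))-\pi(S)\big].
$$

We call $A$ a *best response* if $H(v^+)-\pi(A)=M(v)$ almost surely. The next lemma controls $M$ at every level, including levels that $v$ never takes. It is the only place where convexity of the updates is used.

**Lemma A.1.** *Let $L\ge2$, let $\min_S\pi(S)=0$, and let $A$ be a best response. Then $M$ is convex and non-decreasing, $M\ge H$, and $M(0)=0$. Its right derivative satisfies $M'(\tau)\le1-f(p(\tau))$ for all $\tau\ge0$.*

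*Proof.* Each $H\circ T_S$ is convex and non-decreasing, and hence so is $M$. An option of price zero shows that $M\ge H$.

Consider an outcome in which $v^+$ takes its smallest value. Below this value we have $p^+=1$. Since $f(1)=1$, it follows that $H(v^+)=0$. Thus $0\le M(0)\le M(v)=-\pi(A)\le0$.

Now fix $\tau$. If $p(\tau)=0$, the slope bound holds because $H$, and therefore $M$, is $(1-f(0))$-Lipschitz. Otherwise, among the outcomes with $v>\tau$, choose one, $(v_0,A_0)$, with the smallest new level $w_0=T_{A_0}(v_0)$. All these outcomes end at $w_0$ or higher, so $p^+(t)\ge p(\tau)$ for $t<w_0$. Hence $H$ is $(1-f(p(\tau)))$-Lipschitz on $[0,w_0]$. As $A_0$ is optimal at $v_0$ and available at $\tau$,

$$
M(v_0)-M(\tau)\le H(T_{A_0}(v_0))-H(T_{A_0}(\tau))\le\big(1-f(p(\tau))\big)(v_0-\tau).
$$

By convexity, $M'(\tau)$ is at most the slope of this chord. ∎

We now compare the label with an offline solution that moves from an arbitrary level $u$ to a level $w$.

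**Lemma A.2.** *Let $1\le L\le\infty$, and let $A$ be a best response. For every option $S$ and every $u\ge0$, with $w=T_S(u)$ and any $V\ge w$,*

$$
\big(w-u-\pi(S)\big)-\mathbb E\big[v^+-v-\pi(A)\big]\ \le\ \int_u^Vf_L(p)-\int_w^Vf_{L-1}(p^+).\tag{6}
$$

*Proof.* Suppose first that $L=1$. Then $H(\tau)=\tau$, so $v^+-\pi(A)\ge T_S(v)-\pi(S)$. The left side of (6) is therefore at most $\mathbb E[w-u-T_S(v)+v]$. The integrand is non-positive when $v\le u$. When $v>u$, it is at most $\min(v,w)-u$, because $T_S(v)\ge\max(v,w)$. Its expectation is thus at most $\int_u^wp$, which suffices since $f_1(x)=x$ and $f_0=0$.

Now let $L\ge2$. Adding a constant to all prices affects neither the assumption nor the claim, so assume $\min_S\pi(S)=0$. Put

$$
\mu=1-M',\qquad \nu=f(p^+),\qquad \sigma=M(u)-H(w)+\pi(S)\ge0 .
$$

By Lemma A.1, $\mu$ is non-increasing, both $\mu(\tau)$ and $\nu(\tau)$ lie in $[f(p(\tau)),1]$, and

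$$
D(\tau):=\int_0^\tau(\nu-\mu)=M(\tau)-H(\tau)\ge0.\tag{7}
$$

The definition of $\sigma$ and the best-response property give

$$
w-u-\pi(S)=\int_0^w\nu-\int_0^u\mu-\sigma,\qquad
\mathbb E[v^+-v-\pi(A)]=\int_0^\infty(p^+\nu-p\mu).
$$

The left side of (6) minus its right side is therefore

$$
\Xi=-\sigma+\int_0^V\nu-\int_0^u\mu-\int_0^\infty p^+\nu+\int_0^\infty p\mu-\int_u^Vf_L(p).
$$

We show that $\Xi\le0$.

*Step 1: levels above $w$.* Let $\xi=p(w)$. By (7),

$$
\int_w^\infty p\,(\nu-\mu)=\mathbb E\big[(D(v)-D(w))\mathbf 1\{v>w\}\big]\ge-\xi\int_0^w(\nu-\mu).
$$

Use this to bound $\int_w^\infty p\mu$ in $\Xi$. The integrand on $(w,V)$ becomes $(1-p^++p)\nu-f_L(p)$, which is non-positive by (5). On $(V,\infty)$ it becomes $(p-p^+)\nu\le0$. What remains is

$$
\Xi\le-\sigma+\int_0^w(1-p^++\xi)\nu-\int_0^u(1-p+\xi)\mu-\int_u^w\big[f_L(p)-(p-\xi)\mu\big].\tag{8}
$$

*Step 2: a common function for the three integrands.* On $[0,w]$ we have $p\ge\xi$, so $\mu$ and $\nu$ take values in $I=[f(\xi),1]$. For $s\in I$, define

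$$
\Lambda(s)=\big(1+\xi-f^{-1}(s)\big)s=
\begin{cases}(\xi+L-1)s-(L-1)s^{L/(L-1)},&L<\infty,\\ (\xi-\ln s)\,s,&L=\infty.\end{cases}
$$

This function is concave. Its derivative at $f(\xi)$ is $(1-\xi)/(L-1)$, read as 0 for $L=\infty$, so $\Lambda'\le1$ on $I$. Let

$$
\bar\Lambda(s)=\max_{s\le t\le1}\Lambda(t),\qquad K=\bar\Lambda-\Lambda\ge0.
$$

Then $\bar\Lambda$ is concave with derivative $\min(\Lambda',0)$, and $K$ is convex with derivative $-\max(\Lambda',0)$.

The first integrand in (8) equals $\Lambda(\nu)$. The second is at least $\Lambda(\mu)$, since $p\le f^{-1}(\mu)$. For the third, (5) gives $f_L(p)\ge\Lambda(t)+(p-\xi)t$ for all $t\in I$. Maximizing over $t\ge\mu$ shows that this integrand is at least $\bar\Lambda(\mu)$. Consequently,

$$
\Xi\le\int_0^w\big[\bar\Lambda(\nu)-\bar\Lambda(\mu)\big]+\Big[\int_0^uK(\mu)-\int_0^wK(\nu)-\sigma\Big].\tag{9}
$$

We bound both terms by standard weak-majorization arguments.

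*Step 3: the first term.* By concavity, $\bar\Lambda(\nu)-\bar\Lambda(\mu)\le-g\,(\nu-\mu)$, where $g=\max(-\Lambda'(\mu),0)$. The function $g$ is non-negative and non-increasing in $\tau$. It is thus a non-negative mixture of indicators of initial segments of $[0,w]$. By (7), $\int_0^wg\,(\nu-\mu)\ge0$, so the first term of (9) is non-positive.

*Step 4: the second term.* Let $d=w-u$. For $\tau\le u$, the Lipschitz property gives $T_S(\tau)\ge\tau+d$, and so $M(\tau)\ge H(\tau+d)-\pi(S)$. Subtracting this from $M(u)=\sigma+H(w)-\pi(S)$ yields

$$
\int_\tau^u\big(\nu(t+d)-\mu(t)\big)\,dt\le\sigma\qquad\text{for all }\tau\in[0,u].\tag{10}
$$

By convexity,

$$
K(\mu(t))-K(\nu(t+d))\le h(t)\big(\nu(t+d)-\mu(t)\big),\qquad h=\max(\Lambda'(\mu),0).
$$

The function $h$ is non-decreasing with values in $[0,1]$. It is thus a mixture, of total weight at most 1, of indicators of final segments of $[0,u]$. Using (10) and $K\ge0$,

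$$
\int_0^uK(\mu)\le\sigma+\int_d^wK(\nu)\le\sigma+\int_0^wK(\nu).
$$

The second term of (9) is therefore non-positive too. ∎

### A.2 Proof of Theorem 5.1

*Requests.* Fix a batch and an optimal plan for (2). Let $H_j$ be the function $H$ of Appendix A.1 for label $j$. The derivative of the objective with respect to $\Pr(v_j=v,A_j=S)$ is

$$
H_j(T_{j,S}(v))+\sum_{i\in S}c_{ij}.
$$

The constraints are linear, so the Karush–Kuhn–Tucker conditions hold. They provide multipliers $\beta_i\ge0$ with $\beta_i(k-\sum_jz_{ij})=0$ such that each $A_j$ is a best response for the prices

$$
\pi_j(S)=\sum_{i\in S}(\beta_i-c_{ij}).
$$

Let $S_j$ be the set of instances in this batch for which $Y^\star$ predicts $j$. Let $u_j$, $w_j$ and $V_j$ be the levels of label $j$ under $Y^\star$ before the batch, after the batch, and at the end of the input. Apply Lemma A.2 to each label and sum. The multipliers cancel, because

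$$
\sum_j\sum_{i\in S_j}\beta_i=k\sum_i\beta_i=\sum_{i,j}\beta_iz_{ij}.
$$

With $i$ ranging over the batch and $p_j(\tau)=\Pr(v_j>\tau)$, we obtain

$$
\sum_j\big(w_j-u_j-\mathbb E[v_j^+-v_j]\big)+\sum_{i,j}c_{ij}(y^\star_{ij}-z_{ij})
\le\sum_j\Big(\int_{u_j}^{V_j}f_L(p_j)-\int_{w_j}^{V_j}f_{L-1}(p_j^+)\Big).\tag{11}
$$

Now sum over batches. The right side telescopes. Initially $u_j=0$, $p_j=0$ and $L=B$, and finally $w_j=V_j$. The total is $f_B(0)\sum_jV_j=(1-\Gamma_B)\Psi(Y^\star)$, which proves (3).

*Predictions.* The plans depend only on the input, so the request histories of different labels are independent. Condition on the whole history of label $j$. The decision of Lemma 4.1 on instance $i$ depends on this history only through whether $j$ requests $i$. Each request of $j$ is therefore kept with conditional probability at least $1-\varepsilon_k$.

Process the requests of $j$ in order, and let $g_{ij}\ge0$ be the increase of the virtual level caused by request $i$. If only the kept requests are applied, the level is never above the virtual level, by induction. Since gains are non-increasing in the level, each kept request adds at least $g_{ij}$. The kept requests thus contribute at least $\sum_{i\text{ kept}}(g_{ij}+c_{ij})$ to $\Psi+C$. The labels added in Step 3 of Algorithm 1 cannot lower $\Psi$ or $C$. Taking expectations gives

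$$
\mathbb E[\Psi(\hat Y)+C(\hat Y)]\ge(1-\varepsilon_k)\,\mathbb E[\Psi(R)+C(R)],
$$

and (4) follows. ∎

## B Limits of semi-online prediction

### B.1 Proof of Proposition 5.2

**Lemma B.1.** *Let $U_1\supseteq U_2\supseteq\cdots$ be label sets of fixed sizes, each a uniformly random subset of its predecessor. Suppose that the instances of round $r$ are relevant exactly to $U_r$ and are served before $U_{r+1}$ is revealed. Let $z_r$ be the expected number of predictions inside $U_r$ in round $r$. For every $s$, the expected number of covered labels is at most*

$$
|U_s|+\sum_{r<s}z_r\Big(1-\frac{|U_s|}{|U_r|}\Big).
$$

*Proof.* A covered label outside $U_s$ was predicted in some round $r<s$ while it belonged to $U_r$. Given the history up to that prediction, it lies outside $U_s$ with probability $1-|U_s|/|U_r|$. ∎

The case $B=1$ of the proposition is trivial. For $B\ge2$, take $m=kB^B$ and $|U_r|=m(1-1/B)^{r-1}$. Batch $r<B$ has $|U_r|/(kB)$ instances, and batch $B$ has $|U_B|/k$. An offline solution covers $U_r\setminus U_{r+1}$ in batch $r<B$ and $U_B$ in batch $B$, so its coverage is 1. By Lemma B.1, an algorithm covers in expectation at most

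$$
|U_B|+\frac1B\sum_{r<B}\big(|U_r|-|U_B|\big)=m-\Big(1-\frac1B\Big)|U_B|=m\Gamma_B
$$

labels. The same bound must then hold for some realization of the sets.

For a deterministic algorithm, take $2k$ labels and two batches of one instance each. The first instance is relevant to all labels. The second is relevant only to a set of $k$ labels that contains those predicted for the first. The algorithm covers at most $k$ labels, whereas all $2k$ can be covered. ∎

### B.2 One label with a non-convex update

In the rest of Appendix B, let $\Gamma=1-1/e$ and $\phi=\phi_\infty$.

An *offer* is an update together with a non-negative price. A *buyer* starts at level 0 and accepts or rejects offers online, possibly at random, without knowing when they end. Its *payoff* is its expected final level minus its expected payments. The *target* of a sequence of offers is the maximum, over subsequences, of $\Gamma$ times the resulting level minus the total price.

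**Lemma B.2.** *Let $T$ be a non-convex update. There are $\delta>0$ and a finitely supported distribution over finite offer sequences, using only $T$ and max updates, under which the average payoff of every buyer is at least $\delta$ below the average target.*

*Proof.* *Step 1: a witness of non-convexity.* The gain $T(v)-v$ is continuous, non-negative and non-increasing. If it were convex on the set where it is positive, it would be convex everywhere. It is therefore non-convex on a compact interval on which it is bounded away from zero. Since convexity is a local property, it is non-convex on arbitrarily short subintervals. We can thus choose $a<u<a'$ with $T(a)\ge a'$ and

$$
c:=T(u)-T(a)-\theta(u-a)>0,\qquad\text{where}\quad \theta=\frac{T(a')-T(a)}{a'-a}\in[0,1].
$$

Let $W=T(a')$. Constants in $O(\cdot)$ will depend only on these choices, and not on $\delta$.

*Step 2: the sequences.* The *descent* $\mathcal D_w$ offers $\max(\cdot,w)$ at the prices $\pi_r=(\Gamma w-r\delta)_+$, for $r=1,\dots,\lceil\Gamma w/\delta\rceil$. Define two further offers:

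- $O_1$ is $\max(\cdot,u)$ at price $\Gamma\theta(u-a)$.
- $O_2$ is $T$ at price $\Gamma(W-a')$.

Consider all prefixes of the sequences $\mathcal D_a\mathcal PO_1\mathcal D_W$ and $\mathcal D_a\mathcal PO_1O_2\mathcal D_W$, where $\mathcal P$ is any prefix of $\mathcal D_{a'}$. This family is finite. By the minimax theorem, it suffices to show that for small $\delta$, no buyer has payoff at least the target minus $\delta$ on all of them. Suppose that such a buyer exists.

*Step 3: a potential.* At any point, let $p(\tau)$ be the probability that the level of the buyer exceeds $\tau$. Put

$$
H(\tau)=\int_0^\tau\phi'(p),\qquad \sigma=\int_0^\infty\phi(p)-\mathbb E[\text{payments}]+2\delta .
$$

We have $x-\phi(x)=\Gamma-\phi'(x)$. Whenever the level is surely at most $w$, it follows that

$$
\text{payoff}=\Gamma w-H(w)+\sigma-2\delta.\tag{12}
$$

Since $\phi''\le-1/e$, one offer changes the potential according to

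$$
\sigma^+\le\sigma+\mathbb E\big[H(v^+)-H(v)-\text{payment}\big]-\frac1{2e}\|p^+-p\|_2^2,\tag{13}
$$

where $H$ is taken before the offer.

*Step 4: descents.* Consider a descent $\mathcal D_w$ in the family. It starts with the level at most $w$. Just before offer $r$, the target is at least $\Gamma w-\pi_r-\delta$, so (12) gives $H(w)-\pi_r\le\sigma$. Let $\kappa_r$ be the probability that offer $r$ raises the level. Then $\sum_r\kappa_r\le1$, and (13) gives

$$
\sigma^+\le(1+\kappa_r)\sigma-\frac1{2e}\|p^+-p\|_2^2.\tag{14}
$$

At the end of the descent the target is at least $\Gamma w$, so $0\le H(w)\le\sigma$. By (14), a negative $\sigma$ would have stayed negative. Hence $\sigma\ge0$ at the start of the descent and throughout it, and $\sigma$ grows during it by a factor of at most $e$. In particular, $\sigma\ge0$ after $O_1$ and after $O_2$.

Initially $\sigma=2\delta$, so $\sigma=O(\delta)$ throughout $\mathcal D_a\mathcal D_{a'}$. By (14), each of these offers changes $H$ by $O(\sqrt\delta)$. After $\mathcal D_a$ we have $H(a)=O(\delta)$, and $H$ never increases over time. During $\mathcal D_{a'}$, the value $H(a')$ falls from $\Gamma(a'-a)+O(\delta)$ to $O(\delta)$. Some prefix $\mathcal P$ therefore ends with $H(a')=\Gamma\theta(a'-a)+O(\sqrt\delta)$.

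At that point the level lies in $\{0,a,a'\}$. Thus $H$ is uniformly within $O(\sqrt\delta)$ of the continuous function $H^\circ$ that vanishes on $[0,a]$, has slope $\Gamma\theta$ on $[a,a']$, and has slope $\Gamma$ afterwards.

*Step 5: the two offers.* Continue with $O_1$, whose price is $H^\circ(u)$. If it raises the level with probability $\kappa$, then (13) gives

$$
0\le\sigma^+\le O(\delta)+\kappa\,O(\sqrt\delta)-\frac{u-a}{2e}\kappa^2 .
$$

Hence $\kappa=O(\sqrt\delta)$ and $\sigma^+=O(\delta)$, and $H$ stays within $O(\sqrt\delta)$ of $H^\circ$.

Next comes $O_2$. Since $T(a)\ge a'$, the difference $H^\circ(T(v))-H^\circ(v)$ equals the price of $O_2$ for $v\in\{a,a'\}$. It is at most that price for $v=0$. The only other possible level is $u$, which has probability $O(\sqrt\delta)$. By (13) and $\sigma^+\ge0$, both $\sigma^+$ and $\|p^+-p\|_2^2$ are $O(\sqrt\delta)$. By (12), the payoff after $O_2$ is

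$$
\Gamma W-H^\circ(W)+O(\delta^{1/4})=\Gamma\big(a'-\theta(a'-a)\big)+O(\delta^{1/4}).
$$

On the other hand, the subsequence $O_1O_2$ shows that the target is at least

$$
\Gamma T(u)-\Gamma\theta(u-a)-\Gamma(W-a')=\Gamma\big(a'-\theta(a'-a)\big)+\Gamma c .
$$

For small $\delta$, this is a contradiction. ∎

### B.3 Proof of Theorem 5.4

Part 1 follows from Theorem 5.1 and Proposition 5.2, because coverage with probabilities in $\{0,1\}$ uses only max updates.

For part 2, let $T\in\mathcal T$ be non-convex, and draw an offer sequence $(T_r,\pi_r)_r$ from Lemma B.2. We realize the prices as the cost of diverting predictions from other labels. Below, constants in $O(\cdot)$ depend on neither $k$ nor the large integer $G$. Let $Q=G^2$.

*Construction.* There are $G$ groups of $k$ *test labels*. For each possible position $r$ in the offer sequence, there is also a separate *pool* of $kQ$ labels. In each pool, independently, draw nested random sets $U_1,\dots,U_Q$ as in Lemma B.1, with $|U_t|=k(Q-t+1)$.

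Offer $r$ is replaced by $Q$ consecutive instances. The $t$-th of them has the update $\max(\cdot,\pi_r/\Gamma)$ on the set $U_t$ of pool $r$. If $t\le G$, it also has the update $T_r$ on test group $t$. All other updates are the identity, which is the max update with weight 0. Appending instances with only identity updates makes the length of the input fixed.

*The offline optimum.* Take a subsequence $S$ that attains the target. For $r\in S$, give the first $G$ instances of offer $r$ to their test groups. Give every other instance to its set $U_t\setminus U_{t+1}$, where $U_{Q+1}=\emptyset$. This shows that

$$
\Gamma\cdot\mathrm{OPT}\ \ge\ kQ\sum_r\pi_r+kG\cdot\text{target}.\tag{15}
$$

*The algorithm.* Condition on the offer sequence and fix $r$. For $t\le G$, let $d_t$ be the expected number of labels of test group $t$ that are predicted for the $t$-th instance of offer $r$. Put $d_t=0$ for $t>G$. The soft budget leaves at most $k-d_t$ expected predictions for the pool.

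Let $q=\lceil Q/e\rceil$, and apply Lemma B.1 with $|U_s|=kq$. The expected number of pool labels that receive a relevant prediction is at most

$$
kq+\sum_{t=1}^{Q-q}(k-d_t)\Big(1-\frac q{Q-t+1}\Big)=\Gamma kQ-\Gamma\sum_td_t+O(k).
$$

Here we used that $\sum_{l=q+1}^Q1/l=1+O(1/Q)$, that the coefficient of $d_t$ is $\Gamma+O(1/G)$ for $t\le G$, and that $\sum_td_t\le kG$. Each such pool label is worth $\pi_r/\Gamma$. Every prediction counted by $d_t$ thus reduces the bound on the utility of the pool by $\pi_r$.

The decisions for any one test label define a buyer, which simulates the algorithm and the pools internally. Averaging over offer sequences, and applying Lemma B.2 to each of the $kG$ test labels, we get

$$
\mathbb E\,\mathrm{ALG}\le kQ\,\mathbb E\sum_r\pi_r+kG\big(\mathbb E\,\text{target}-\delta\big)+O(k)
\le\Gamma\,\mathbb E\,\mathrm{OPT}-kG\delta+O(k),
$$

where the second inequality is (15). Choose $G$, independently of $k$, so that the last two terms sum to at most $-kG\delta/2$. Since $\mathbb E\,\mathrm{OPT}=O(kG^2)$, the ratio of the algorithm is at most $\Gamma-\gamma$ for some $\gamma>0$ that depends only on $T$. ∎

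## C Discretized plans

*Proof of Proposition 6.1.* All levels lie in $[0,1]$. Fix a mesh $\zeta>0$. Each label keeps a *tracked level*, which is updated like its virtual level and rounded down to a multiple of $\zeta$ after every request. The tracked level never exceeds the virtual one.

For a batch, introduce one variable for the probability that label $j$ has tracked level $v$ before instance $i$ and requests it. Introduce another for the probability that it has this level and does not request it. These $O(nm/\zeta)$ variables obey linear flow constraints and the linear budget constraints. Every feasible flow is realized by requesting with the corresponding conditional probabilities. We maximize the objective of (2), evaluated at the final tracked levels, to accuracy $\zeta$.

Compare this with the exact program (2), started from the same distributions. Every plan induces a feasible flow, and every flow induces a feasible plan, with the same values $z_{ij}$. Since updates are 1-Lipschitz, rounding changes each final level by at most $n\zeta$. Since $\phi_{L-1}$ is 1-Lipschitz, the plan induced by our flow is within $\gamma=(2nm+1)\zeta$ of the optimum of (2).

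For $L\ge2$ we have $\phi_{L-1}''\le-1/e$. The functions $p_j^+$ of our plan therefore have total squared $L^2$ distance at most $2e\gamma$ from the optimal ones. By the Cauchy–Schwarz inequality, the corresponding functions for the tracked levels are within

$$
\Delta=\sqrt{2em\gamma}+nm\zeta
$$

of the optimal ones in total $L^1$ distance. It follows that the linear term of our plan is at most $\gamma+\Delta$ below that of the optimal plan.

Inequality (11) depends on the plan only through its linear term and the integrals of $p_j^+$ and $f_{L-1}(p_j^+)$. As $f_{L-1}$ is 1-Lipschitz, (11) holds for the tracked levels with an error of at most $\gamma+3\Delta$. For $L=1$ the same bound is immediate, because (11) then depends on the plan only through the objective of (2).

There are at most $n$ batches, so choosing $\zeta=1/\operatorname{poly}(n,m,1/\delta)$ makes the total error at most $\delta$. This proves (3) up to $\delta$. The labels remain independent and the requests satisfy the soft budget, so the passage from (3) to (4) is unchanged. ∎
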